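# Scaling random matrices without a lower bound: sharp concentration of the scaled matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the rows and columns of a positive matrix can give it any compatible positive row and column sums. For a random matrix, existing operator norm bounds on the scaled matrix go through the concentration of the scaling factors, which requires a condition such as a lower bound on the entries. We ask whether the scaled matrix concentrates when its scaling factors do not, and show that upper bounds suffice.

Let $\widetilde A\in\mathbb R^{M\times N}$ have independent positive entries, and apply to it the scaling factors of its mean. Suppose that the resulting entries are at most $\sigma$ times the smallest prescribed sum, and that their means are at most $\kappa$ times the entries of the rank-one matrix with the prescribed sums. Then the scaled versions of $\widetilde A$ and $\mathbb E[\widetilde A]$ are at expected distance $\mathcal O(\sqrt\sigma+\sigma\kappa+\sigma\log(M+N))$ in normalized operator norm. The rate $\sqrt\sigma+\sigma\kappa$ cannot be improved.

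For doubly-stochastic scaling with entries at most $1/d$, the bound is $\mathcal O(d^{-1/2}+N/d^2)$. The second term is necessary up to a factor $\log N$, even if the noise changes no entry by more than half of its mean.

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ be a positive matrix, and let $\mathbf r\in\mathbb R^M$ and $\mathbf c\in\mathbb R^N$ be positive vectors with a common sum $s$. We write $D(\mathbf v)$ for the diagonal matrix built from a vector $\mathbf v$.

**Definition 1 (Matrix scaling).** Positive vectors $(\mathbf x,\mathbf y)$ are *scaling factors* of $A$ if the *scaled matrix* $P=D(\mathbf x)AD(\mathbf y)$ has row sums $\mathbf r$ and column sums $\mathbf c$.

**Theorem 1 (Sinkhorn [17]; see also [10]).** Scaling factors exist and are unique up to $(\mathbf x,\mathbf y)\mapsto(\alpha\mathbf x,\alpha^{-1}\mathbf y)$. The scaled matrix minimizes $\sum_{i,j}Q_{ij}\log(Q_{ij}/A_{ij})$ over nonnegative matrices $Q$ with the prescribed sums.

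In applications to contingency tables, optimal transport and spectral methods, one usually scales a noisy observation $\widetilde A$ of $A=\mathbb E[\widetilde A]$. This produces random factors $(\widetilde{\mathbf x},\widetilde{\mathbf y})$ and a random scaled matrix $\widetilde P$.

Landa [12] proved that if the entries are independent and lie in a fixed interval $[a,b]$ with $a>0$, then $(\widetilde{\mathbf x},\widetilde{\mathbf y})$ concentrates around $(\mathbf x,\mathbf y)$. He deduced that $\|\widetilde P-P\|_2=\mathcal O(\sqrt{\log N/N})$ in the doubly-stochastic case. Duan, Lyu and Powell [7] allow sub-exponential entries that may vanish. They also proceed through the scaling factors, and their constants diverge as the smallest entry of $A$ tends to zero. Other bounds on scaling factors assume a spectral gap [9, 11]. See [14] for robustness under deterministic perturbations, and for a discussion of the nondegeneracy assumptions in this literature.

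Some such assumption is unavoidable for the scaling factors. Take two diagonal blocks with entries $2/N$, and join them by a pair of entries $A_{ij}=A_{ji}=1/N$. Multiply $A_{ji}$ by a random $\zeta\in\{1/2,3/2\}$ of mean one. Double stochasticity forces $\widetilde P_{ij}=\widetilde P_{ji}$, so
$$\frac{\widetilde x_i\widetilde y_j}{\widetilde x_j\widetilde y_i}=\zeta,\qquad\text{whereas}\qquad \frac{x_iy_j}{x_jy_i}=1 .$$
One noisy entry therefore destroys the concentration of the factors, and this persists if the zeros are replaced by small enough positive numbers. Yet $\widetilde P$ is close to $P$. This raises the question that we study: *does the scaled matrix concentrate under upper bounds alone?*

We show that it does, and we determine the worst-case rate. Theorem 2 in Section 2.1 bounds the error by the usual fluctuation term plus a second term. Informally, the second term counts the weakly connected parts of $A$, and it does not depend on how weak the connections are. Theorem 4 in Section 2.2 describes what remains true of the scaling factors. Section 3 gives examples showing that the second term is necessary. In particular, for doubly-stochastic scaling with entries at most $1/d$, concentration sets in at $d=N^{1/2}$ and the usual rate $d^{-1/2}$ sets in at $d=N^{2/3}$, both up to logarithmic factors.

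The ratio $N/d^2$ has appeared before. Goel, Kapralov and Khanna [8] showed that, up to logarithms, it is the sampling rate needed to preserve a perfect matching in a $d$-regular bipartite graph. Their result concerns the support of a random matrix, whereas ours concerns the values of its scaled version.

## 2 Main results

### 2.1 Concentration of $\widetilde P$ around $P$ in operator norm

Let $\widetilde A$ be a positive random matrix with independent entries, and let $(\mathbf x,\mathbf y)$ be scaling factors of $A=\mathbb E[\widetilde A]$. Put $n=M+N$ and $\mu=\min\{\min_i r_i,\min_j c_j\}$. Our only assumptions are that, for all $i$ and $j$,
$$x_i\widetilde A_{ij}y_j\le\sigma\mu\quad\text{a.s.},\qquad\qquad P_{ij}\le\kappa\,\frac{r_ic_j}{s}.\tag{1}$$
Necessarily $\kappa\ge1$. Positivity serves to make $\widetilde P$ well defined, and no constant below depends on the smallest entry.

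We measure errors in the norm
$$\|F\|_{\mathbf r,\mathbf c}=\|D(\mathbf r)^{-1/2}FD(\mathbf c)^{-1/2}\|_2 .$$
Every nonnegative matrix with the prescribed sums has norm $1$, so this is a relative error, and it never exceeds $2$. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

**Theorem 2 (Concentration of the scaled matrix).** Under (1),
$$\mathbb E\Big[\Big(\|\widetilde P-P\|_{\mathbf r,\mathbf c}-C\sqrt\sigma-C\sigma\log n\Big)_+\Big]\le C\sigma\kappa.\tag{2}$$
In particular, $\mathbb E\|\widetilde P-P\|_{\mathbf r,\mathbf c}\le C(\sqrt\sigma+\sigma\kappa+\sigma\log n)$.

The proof occupies Sections 4.1–4.4. As in [12], we find an approximate scaling and then apply a stability result, but both steps have to change. The stability result (Lemma 8) compares the scaled matrices directly and measures the error in the sums by an energy, so that no spectral gap enters. The pair $(\mathbf x,\mathbf y)$ can leave an energy of order $n\sigma$, which is too large. We correct it by solving a well-conditioned auxiliary equation, and this reduces the energy to order $\sigma\kappa$.

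**Corollary 3 (Doubly-stochastic scaling).** Suppose that $M=N$, all prescribed sums are $1$, and $x_i\widetilde A_{ij}y_j\le1/d$ a.s. for all $i,j$. Then
$$\mathbb E\|\widetilde P-P\|_2\le C\Big(\frac1{\sqrt d}+\frac N{d^2}\Big).$$

*Proof.* The claim is trivial if $d\le\sqrt N$. Otherwise take $\sigma=1/d$ and $\kappa=N/d$, and note that $\log n\le C\sqrt d$. ∎

For instance, if $A$ is any positive doubly-stochastic matrix and $\widetilde A_{ij}\le K/N$ with $K$ fixed, the expected error is $\mathcal O(N^{-1/2})$, however close $A$ is to being reducible. Theorem 2 also covers sparse observations. When $\kappa$ is bounded, it gives the rate $\sqrt\sigma$ for all $\sigma\le1/\log^2n$.

In the setting of [12, Corollary 7], Lemma 2 of that paper gives $\kappa=\mathcal O(1)$ and $\sigma=\mathcal O(1/\min\{M,N\})$. If $\min\{M,N\}\ge\log^2n$, then (2) and Markov's inequality give an error $\mathcal O(\min\{M,N\}^{-1/2})$ with probability tending to one. This removes the logarithmic factor from that corollary, as the simulations in [12] suggested should be possible.

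### 2.2 Concentration of approximate scaling factors

The exact scaling factors need not concentrate under (1). Concentration returns if we permit a small error in the sums, even when that error is added up over all $M+N$ rows and columns.

**Theorem 4 (Approximate scaling factors).** Suppose that (1) holds and $\sigma\log n\le1/C$, and let $\delta\in(0,1]$. With probability at least $1-C\sigma\kappa/\delta^2$, there are positive vectors $(\widehat{\mathbf x},\widehat{\mathbf y})$ that scale $\widetilde A$ to sums $(\widehat{\mathbf r},\widehat{\mathbf c})$ and satisfy
$$\|\widehat{\mathbf r}-\mathbf r\|_1+\|\widehat{\mathbf c}-\mathbf c\|_1\le\delta\mu,\qquad \max_{i,j}\Big\{\Big|\frac{\widehat x_i}{x_i}-1\Big|,\Big|\frac{\widehat y_j}{y_j}-1\Big|\Big\}\le C\big(\delta+\sqrt{\sigma\log n}\big).$$

The proof is given in Section 4.4.

## 3 Examples

The first result shows that Theorem 2 is optimal up to a constant factor when $\sigma\le1/\log^2n$. The restriction $\kappa\le N\sigma$ is natural: for a square matrix with sums in $[1,2]$, the first inequality in (1) implies the second with $\kappa=2N\sigma$.

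**Theorem 5 (Sharpness).** Let $\sigma\le1$ and $100\le\kappa\le N\sigma$. There are prescribed sums in $[1,2]$ and a positive $N\times N$ random matrix with independent entries satisfying (1), such that
$$\mathbb E\|\widetilde P-P\|_{\mathbf r,\mathbf c}\ge C^{-1}\min\{1,\sqrt\sigma+\sigma\kappa\}.$$

That construction uses entries that can nearly vanish, and sums that are not all equal. Neither feature is responsible for the threshold at $d=N^{1/2}$.

**Theorem 6 (Lower bound under mild noise).** Let $d$ be an integer with $C\le d\le N/(C\log N)$. There is a positive doubly-stochastic $N\times N$ matrix $A$ with entries at most $1/d$, and there are independent $\zeta_{ij}\in[1/2,3/2]$ of mean one, such that the doubly-stochastic scaling of $\widetilde A_{ij}=\zeta_{ij}A_{ij}$ satisfies
$$\|\widetilde P-P\|_2\ge C^{-1}\min\Big\{1,\frac N{d^2\log N}\Big\}$$
with probability at least $1-1/N$.

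Take $d$ of order $\sqrt{N/\log N}$. Then $\|\widetilde A-A\|_2=\mathcal O(d^{-1/2})$ with high probability, by (7) below, while $\|\widetilde P-A\|_2$ stays bounded away from zero. Imposing the correct row and column sums can thus turn a consistent estimate of $A$ into an inconsistent one. The reason is that many weak links each push a little mass in the same direction, and all of this mass returns through one entry.

Theorems 5 and 6 are proved in Sections 4.5 and 4.6. For sums exactly equal to $1$, a factor $\log N$ separates Corollary 3 from Theorem 6, and we do not close this gap.

## 4 Proofs

### 4.1 Notation

Dividing $\mathbf r$ and $\mathbf c$ by $\mu$ changes neither $\sigma$, $\kappa$ nor the normalized error, so we assume $\mu=1$ in Sections 4.1–4.4.

Let $V$ be the disjoint union of the rows and the columns. We call its elements *lines*. Put $m=(\mathbf r,\mathbf c)\in[1,\infty)^V$, and let $\operatorname{mar}(F)\in\mathbb R^V$ be the vector of line sums of a matrix $F$. Entries are indexed by $e=(i,j)$. We write $F_{vv'}$ for the entry where the lines $v$ and $v'$ meet, and set it to $0$ if both are rows or both are columns. Operations on vectors are coordinatewise.

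For $u,u',z\in\mathbb R^V$ define
$$\langle u,u'\rangle=\sum_vm_vu_vu'_v,\qquad (T_Fu)_v=\frac1{m_v}\sum_{v'}F_{vv'}u_{v'},\qquad u(e)=u_i+u_j,$$
$$F^z_e=z_iF_ez_j,\qquad F[u]_e=F_e\,u(e),\qquad \mathcal D_F(u)=\sum_eF_e\,u(e)^2 .$$
The symbol $\|\cdot\|$ denotes the norm of this inner product and the associated operator norm, so $\|u\|_\infty\le\|u\|$. The operator $T_F$ is self-adjoint, with $\|T_F\|=\|F\|_{\mathbf r,\mathbf c}\le\|F\|_2$. Its squared Hilbert–Schmidt norm is $2\sum_eF_e^2/(m_im_j)$.

Expanding the definitions gives
$$\langle zT_Fz,u\rangle=\sum_eF_e^z\,u(e)=\tfrac12\langle z,T_{F[u]}z\rangle.\tag{3}$$
If $|F|\le Y$ entrywise, the Cauchy–Schwarz inequality in each line gives
$$\|T_{F[u]}z\|^2\le2\|z\|_\infty^2\,\|T_Y\mathbf 1\|_\infty\,\mathcal D_Y(u).\tag{4}$$

The operator $T_P$ is an averaging operator, and $\mathcal D_P(u)=\langle u,(I+T_P)u\rangle$. Fix an orthonormal eigenbasis $u^1,\dots,u^n$ of $T_P$, with eigenvalues $\lambda_k\in[-1,1]$. By (1),
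$$\sum_k\lambda_k^2=2\sum_e\frac{P_e^2}{m_im_j}\le2\kappa.\tag{5}$$

### 4.2 Deterministic lemmas supporting the proof of Theorem 2

The first lemma is a version of a classical fact about electrical networks: no node carries more than the total injected current.

**Lemma 7 (Stability under a change of sums).** If $Q$ and $z$ are positive, then
$$\|Q^z-Q\|_2\le\|\operatorname{mar}(Q^z)-\operatorname{mar}(Q)\|_1.$$

*Proof.* Put $\phi_i=\log z_i$ for rows and $\phi_j=-\log z_j$ for columns. View $(Q^z-Q)_{ij}$ as a signed flow from $i$ to $j$. It has the sign of $\phi_i-\phi_j$, so all flow runs towards smaller $\phi$.

The net outflows of the lines sum to zero, and their absolute values sum to the right-hand side $\Theta$ of the claim. Hence every set of lines has net outflow at most $\Theta/2$.

No flow enters $\{\phi\ge\phi_v\}$ or $\{\phi>\phi_v\}$. All flow out of $v$ leaves the first set, and all flow into $v$ leaves the second. So each line of $|Q^z-Q|$ sums to at most $\Theta$, and Schur's test concludes the proof. ∎

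The next proof minimizes the scaling objective over a box, a device used for algorithmic purposes in [2, 6].

**Lemma 8 (Stability under approximate scaling).** Let $B$ be positive, and suppose that
$$|\langle T_B\mathbf 1-\mathbf 1,w\rangle|\le\tfrac14\mathcal D_B(w)+\mathcal E\qquad\text{whenever }\|w\|_\infty\le1 .$$
Then for each $\delta\in(0,1]$ there is a $w$ with $\|w\|_\infty\le\delta$ and $\|\operatorname{mar}(B^{\exp w})-m\|_1\le\mathcal E/\delta$. Moreover, the scaled version $\widehat B$ of $B$ satisfies
$$\|\widehat B-B\|_2\le5\mathcal E+4\max_eB_e.$$

*Proof.* Let $w$ minimize $\sum_eB_e\exp(w(e))-\langle\mathbf 1,w\rangle$ over $\|w\|_\infty\le\delta$. Put $Q=B^{\exp w}$. The gradient at $w$ is $\nu=\operatorname{mar}(Q)-m$. By optimality, $\nu_vw_v=-\delta|\nu_v|$ for every $v$. Therefore
$$-\delta\|\nu\|_1=\langle T_B\mathbf 1-\mathbf 1,w\rangle+\sum_eB_e\big(\exp(w(e))-1\big)w(e).$$
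For $|t|\le2$ we have $(\exp t-1)t\ge0.43t^2$. It follows that $\delta\|\nu\|_1+0.18\,\mathcal D_B(w)\le\mathcal E$, which proves the first claim.

Now take $\delta=1$. Lemma 7 gives $\|\widehat B-Q\|_2\le\mathcal E$. Since $|\exp t-1|\le3.2|t|$ for $|t|\le2$, we also have
$$\|Q-B\|_F\le8\big(\mathcal E\max_eB_e\big)^{1/2}\le4\mathcal E+4\max_eB_e.\qquad∎$$

**Lemma 9 (Stability under small relative perturbations).** Let $|G|\le\varepsilon P$ entrywise, where $0<\varepsilon\le1/10$. Let $\xi$ be the positive vector that equals $1$ at the first row and satisfies $\operatorname{mar}(P^\xi)=\operatorname{mar}(P-G)$. Then $\|\log\xi\|_\infty\le80\kappa\varepsilon$.

*Proof.* Define $\phi$ from $\xi$ as in Lemma 7, and put $t_e=\phi_i-\phi_j$ and $\ell=4\varepsilon$. We claim that every open interval $I\subset[\min\phi,\max\phi]$ of length $4\ell$ satisfies
$$\sum_{v:\,\phi_v\in I}m_v>\frac s{2\kappa}.$$
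Since $\sum_vm_v=2s$, fewer than $4\kappa$ such intervals can then be disjoint. This gives $\max\phi-\min\phi\le4\ell(4\kappa+1)\le80\kappa\varepsilon$, as required.

Suppose the claim fails for $I$. Let $J$ be the closed middle half of $I$, and let $\bar\phi_v$ be the point of $J$ nearest to $\phi_v$. Put $f_e=\bar\phi_i-\bar\phi_j$, so that $f_et_e\ge0$. Equality of the line sums gives $\sum_e(P^\xi-P+G)_ef_e=0$, and hence
$$\sum_eP_e\,|\exp(t_e)-1|\,|f_e|\le\varepsilon\sum_eP_e|f_e|.\tag{6}$$

Call $e$ *long* if $|t_e|\ge\ell$ and *short* otherwise. Let $\rho_v$ be the distance from $\bar\phi_v$ to the nearer endpoint of $J$. A short entry satisfies $|f_e|\le\rho_i+\rho_j$, because either $|f_e|=|\rho_i-\rho_j|$ or $\rho_i+\rho_j=2\ell-|f_e|$. Thus
$$\sum_{\rm short}P_e|f_e|\le\sum_vm_v\rho_v.$$

Now let $\rho_v>0$. By (1), the entries joining $v$ to lines $v'$ with $\phi_{v'}\notin I$ have $P$-mass at least $m_v/2$. They are long, they satisfy $|f_e|\ge\rho_v$, and each arises from only one $v$. Thus
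$$\sum_vm_v\rho_v\le2\sum_{\rm long}P_e|f_e|.$$

So the long entries contribute at least a third of $\sum_eP_e|f_e|$. This sum is positive, since $P$ is positive and $\bar\phi$ is not constant. Then (6) gives $1-\exp(-4\varepsilon)\le3\varepsilon$, which is false. ∎

### 4.3 Probabilistic lemmas supporting the proof of Theorem 2

In this section we assume $\sigma(\kappa+\log n)\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small universal constant. The constants $C$ in this section do not depend on $\varepsilon_0$.

Put $X=D(\mathbf x)\widetilde AD(\mathbf y)$ and $Z=X-P$. The $Z_e$ are independent and centered, with
$$|Z_e|\le\sigma,\qquad \mathbb EZ_e^2\le\mathbb EX_e^2\le\sigma P_e.$$
Also $1\le m_v\le n\sigma$, so $\sigma\ge1/n$ and $\|\mathbf 1\|^2=2s\le n^2$.

We use the following bound of Bandeira and van Handel [3, Corollary 3.12 and Remark 3.13]. Let $S$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\beta$. If $\sum_{v'}\mathbb ES_{vv'}^2\le\alpha^2$ for all $v$, then
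$$\Pr\{\|S\|_2>5\alpha+t\}\le n\exp\big(-t^2/(C\beta^2)\big).$$
Apply this to $S_{vv'}=Z_{vv'}/\sqrt{m_vm_{v'}}$, with $\alpha^2=\beta=\sigma$. Together with Bernstein's inequality, it shows that each of the bounds
$$\|T_Z\|\le C\sqrt\sigma,\qquad\qquad|(T_Zu)_v|\le C\sqrt{\sigma\log n}\,\|u\|_\infty\tag{7}$$
fails with probability at most $n^{-50}$. Here $u$ may be any vector independent of line $v$ of $Z$. The same holds if a fixed set of entries of $Z$ is set to zero. We call an event *overwhelming* if it fails with probability at most $Cn^{-40}$.

The scaling equations for $X$ read $z(T_Pz+T_Zz)=\mathbf 1$, and their instability comes from the term $T_Pz$. We replace this term by a deterministic vector $h\in[1/2,2]^V$.

Let $\psi(t)$ be the reciprocal of the point of $[1/3,3]$ nearest to $t$. This function is $9$-Lipschitz. If $\|T_Z\|\le1/18$, let $z=z(h,Z)$ be the unique fixed point of the contraction
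$$z\mapsto\psi(h+T_Zz).$$
Otherwise put $z=1/h$. In both cases $z\in[1/3,3]^V$, and $z$ is continuous in $h$. If $\|T_Z\|,\|T_{Z'}\|\le1/18$ and $z'=z(h,Z')$, subtracting the two fixed point equations gives
$$\|z-z'\|\le18\,\|T_{Z-Z'}z'\|.\tag{8}$$
In particular, $\|z-z'\|\le C|\Delta|$ if $Z$ and $Z'$ differ by $\Delta$ in a single entry.

To absorb rare events, we use the form $\mathcal D^+(u)=\mathcal D_P(u)+n^{-4}\|u\|^2$.

**Lemma 10 (The auxiliary equation).** Fix $h\in[1/2,2]^V$.

(i) There is an overwhelming set $\Omega$ of realizations of $Z$ on which $z(h+T_Zz)=\mathbf 1$, $\|T_Z\|\le C\sqrt\sigma$, and
$$\|T_Z\mathbf 1\|_\infty+\|T_Zz\|_\infty\le C\sqrt{\sigma\log n},\qquad\|T_Z(z-1/h)\|_\infty\le C\sigma\log n .$$

(ii) $|\mathbb EZ^z_e|\le C\sigma P_e$ for every $e$.

(iii) $\operatorname{Var}\langle hz,u\rangle\le C\sigma\mathcal D^+(u)$ for every deterministic $u$.

*Proof of (i).* We use a leave-one-out argument, as in entrywise eigenvector analysis [1, 5]. Let $Z^{(v)}$ be $Z$ with line $v$ set to zero, so that $\|T_{Z^{(v)}}\|\le\|T_Z\|$. The vector $z^{(v)}=z(h,Z^{(v)})$ is independent of that line. With $\mathbf 1_v$ the indicator of $v$,
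$$T_{Z-Z^{(v)}}z^{(v)}=(T_Zz^{(v)})_v\mathbf 1_v+z^{(v)}_vT_Z\mathbf 1_v .$$
By (7) and (8), with overwhelming probability $\|z-z^{(v)}\|\le C\sqrt{m_v\sigma\log n}$ for all $v$. Consequently
$$|(T_Z(z-z^{(v)}))_v|\le m_v^{-1/2}\|T_Z\|\,\|z-z^{(v)}\|\le C\sigma\log n.\tag{9}$$
Combining this with (7) for $u=z^{(v)}$ gives $\|T_Zz\|_\infty\le C\sqrt{\sigma\log n}\le1/6$. Hence $h+T_Zz\in[1/3,3]^V$, which proves the equation. We also obtain
$$|z-1/h|\le9|T_Zz|\le C\sqrt{\sigma\log n}.\tag{10}$$

The same argument applies to each $Z^{(v)}$, and gives $\|z^{(v)}-1/h\|_\infty\le C\sqrt{\sigma\log n}$. Now apply (7) with $u=z^{(v)}-1/h$ and add (9). This bounds $T_Z(z-1/h)$. The bound on $T_Z\mathbf 1$ is (7) itself. In total we used (7) at most $Cn^2$ times.

*Proof of (ii).* Let $Z'$ be $Z$ with entry $e$ set to zero, and let $z'=z(h,Z')$. By independence,
$$\mathbb EZ_e^z=\mathbb E\big[Z_e(z_iz_j-z'_iz'_j)\big].$$
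On the event $\|T_{Z'}\|\le1/20$ we have $\|T_Z\|\le1/18$, and (8) bounds the parenthesis by $C|Z_e|$. This contributes at most $C\sigma P_e$. The complementary event is independent of $Z_e$ and has probability at most $1/n\le\sigma$. Since $\mathbb E|Z_e|\le2P_e$, it also contributes at most $C\sigma P_e$.

*Proof of (iii).* By the Efron–Stein inequality [4], the variance is at most the sum over $e$ of the expected squared change in $\langle hz,u\rangle$ when entry $e$ is resampled. The cases in which the original or the resampled matrix lies outside $\Omega$ contribute at most $Cn^4\Pr(\Omega^c)\|u\|^2\le C\sigma n^{-4}\|u\|^2$.

Fix $Z\in\Omega$. For a given $e$, let $Z'$ be the resampled matrix, $z'=z(h,Z')$ and $\Delta_e=Z'_e-Z_e$. Put $g^e=z'-z$ if $Z'\in\Omega$, and $g^e=0$ otherwise. Let $\mathbb E'$ denote expectation over the resampling, and put $Y=X+P$. Then
$$|Z|\le Y,\qquad\|T_Y\mathbf 1\|_\infty\le3,\qquad\mathbb E'\Delta_e^2\le\sigma Y_e,\qquad\|g^e\|\le C\sigma .$$

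We first show that
$$\Lambda:=\sup_{\|p\|\le1}\sum_e\mathbb E'\langle p,g^e\rangle^2\le C\sigma.\tag{11}$$
Note that $\Lambda$ is finite. Taking $p=\mathbf 1_v/m_v$ shows that $\sum_e\mathbb E'(g^e_v)^2\le\Lambda$ for every $v$.

Let $H=D(z^{-2})+T_Z$, so that $H\succeq I/18$. If $Z'\in\Omega$, subtracting $1/z=h+T_Zz$ from the same equation for $z'$ gives
$$Hg^e=\frac{(g^e)^2}{z^2z'}-T_{Z'-Z}z' .$$
With $q=H^{-1}p$, it follows that
$$|\langle p,g^e\rangle|\le C\sigma\|qg^e\|+3|\Delta_e|(|q_i|+|q_j|).$$
The vector $q$ does not depend on $e$ or on the resampling, and $\|q\|\le18$. Squaring and summing therefore gives $\Lambda\le C\sigma^2\Lambda+C\sigma$, which proves (11).

By (3), on $\Omega$ we have $\langle hz,u\rangle=\langle\mathbf 1,u\rangle-\sum_fZ^z_fu(f)$. So for $Z'\in\Omega$,
$$-\langle hg^e,u\rangle=\Delta_ez'_iz'_j\,u(e)+\langle T_{Z[u]}z,g^e\rangle+\sum_{f=(k,l)}Z_f\,u(f)\,g_k^eg_l^e .$$
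We square each term, apply $\mathbb E'$ and sum over $e$. The first term gives at most $C\sigma\mathcal D_Y(u)$. So does the second, by (4) and (11). By Cauchy–Schwarz, the square of the third is at most
$$3\|g^e\|^2\sum_{f=(k,l)}Y_f\,u(f)^2(g^e_k)^2,$$
so it gives at most $C\sigma^2\Lambda\mathcal D_Y(u)$. Since $\mathbb E\mathcal D_Y(u)=2\mathcal D_P(u)$, the proof is complete. ∎

Next we choose $h$ so that it is essentially the mean of the term it replaces.

**Lemma 11 (Choice of $h$).** There are deterministic $\xi,h\in[1/2,2]^V$ with $h=T_P\xi$ such that, for $z=z(h,Z)$,
$$\|h-\mathbf 1\|_\infty\le C\sigma\kappa,\qquad\|\xi-1/h\|_\infty\le C\sigma,\qquad\|\mathbb Ez-\xi\|_\infty\le Cn^{-39}.$$

*Proof.* For $h\in[1/2,2]^V$ let $G(h)=\mathbb EZ^z$. By Lemma 10(ii), $|G(h)|\le C\sigma P$. Lemma 9 gives a vector $\xi(h)$ with $\|\log\xi(h)\|_\infty\le C\sigma\kappa\le\log2$.

The map $G$ is continuous by dominated convergence. The map $\xi$ is then continuous, by compactness and the uniqueness in Theorem 1. Brouwer's theorem gives a fixed point of $h\mapsto T_P\xi(h)$ in $[1/2,2]^V$. The first bound holds because $T_P$ is an averaging operator.

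At the fixed point, the equation defining $\xi$ reads $\xi h=\mathbf 1-T_G\mathbf 1$. This gives the second bound. It also gives
$$\mathbb E[z(h+T_Zz)]-\mathbf 1=h\,\mathbb Ez+T_G\mathbf 1-\mathbf 1=h(\mathbb Ez-\xi).$$
The vector $z(h+T_Zz)-\mathbf 1$ vanishes on $\Omega$, and its coordinates are always bounded by $Cn$. The third bound follows. ∎

From now on $h$ and $\xi$ are those of Lemma 11. Our approximate scaling of $X$ is $B=X^z$.

**Lemma 12 (Energy of the error in the sums).** There is a random variable $W_1\ge0$ with $\mathbb EW_1\le C\sigma\kappa$ such that, on $\Omega$,
$$\langle T_B\mathbf 1-\mathbf 1,u\rangle^2\le W_1\,\mathcal D^+(u)\qquad\text{for all }u .$$

*Proof.* Put $\omega=z-\xi$. On $\Omega$ we have
$$T_B\mathbf 1=z(h+T_P\omega+T_Zz)=\mathbf 1+zT_P\omega.$$
Let $\mathcal L(u)=\langle zT_P\omega,u\rangle$ on $\Omega$, and $\mathcal L=0$ elsewhere. The form $\mathcal D^+$ is diagonal in the basis $(u^k)$. So the stated inequality holds with
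$$W_1=\sum_k\frac{\mathcal L(u^k)^2}{\mathcal D^+(u^k)} .$$

Lemmas 10(iii) and 11 give $\mathbb E\langle h\omega,u\rangle^2\le C\sigma\mathcal D^+(u)$. Since $\mathcal D^+(u)\le3\|u\|^2$, for deterministic $u$ and $F$ we deduce
$$\mathbb E\langle\omega,u\rangle^2\le C\sigma\|u\|^2,\qquad\mathbb E\|T_F\omega\|^2\le C\sigma\sum_e\frac{F_e^2}{m_im_j}.\tag{12}$$

The terms of $W_1$ with $\lambda_k>-1/2$ sum to at most $2\|zT_P\omega\|^2$. By (5) and (12), this has expectation at most $C\sigma\kappa$. By (5) there are at most $8\kappa$ other terms. It therefore suffices to show that $\mathbb E\mathcal L(u)^2\le C\sigma\mathcal D^+(u)$ for each fixed $u$.

Write $z=\xi+\omega$. Using (3) and the identity $T_P(\xi u)=T_{P[u]}\xi-hu$, we find on $\Omega$ that
$$\mathcal L(u)=\langle\omega,T_{P[u]}\xi\rangle-\langle h\omega,u\rangle+\tfrac12\langle\omega,T_{P[u]}\omega\rangle .$$
The first term has second moment at most $C\sigma\mathcal D_P(u)$, by (4) and (12). The second was bounded above.

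For the third term, (10) and Lemma 11 give, on $\Omega$,
$$\|\omega\|\le9\|T_Z\|\,\|z\|+C\sigma\|\mathbf 1\|\le C\sqrt{\sigma s}.$$
By (1) and (12), $\mathbb E\|T_{P[u]}\omega\|^2\le C\sigma(\kappa/s)\mathcal D_P(u)$. So the third term, restricted to $\Omega$, has second moment at most $C\sigma^2\kappa\mathcal D_P(u)\le C\sigma\mathcal D_P(u)$. ∎

To apply Lemma 8 we must pass from $\mathcal D_P$ to $\mathcal D_X$. These forms need not be comparable, because the noise can nearly cut a weak link. They are comparable up to an additive error.

**Lemma 13 (Comparison of energies).** There is a random variable $W_2\ge0$ with $\mathbb EW_2\le C\sigma\kappa$ such that, with probability at least $1-C\sigma\kappa$,
$$\mathcal D_P(w)\le2\mathcal D_X(w)+2W_2\qquad\text{whenever }\|w\|_\infty\le1 .$$

*Proof.* Let $L=D(T_Z\mathbf 1)+T_Z$, so that $\mathcal D_Z(w)=\langle w,Lw\rangle$. On $\Omega$ we have $\|L\|\le1/16$. Put $\bar w=T_Pw$ and $\hat w=w+\bar w$. Then $\|\hat w\|^2\le2\mathcal D_P(w)$, and
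$$\mathcal D_Z(w)=\langle\hat w,L\hat w\rangle-2\langle\hat w,L\bar w\rangle+\mathcal D_Z(\bar w).\tag{13}$$

If $\lambda_k=-1$, then $u^k(e)=0$ for all $e$. Such eigenvectors contribute nothing below, and we omit them from sums. By Cauchy–Schwarz,
$$\|L\bar w\|^2\le R^2\,\mathcal D_P(w),\qquad R^2=\sum_k\frac{\lambda_k^2}{1+\lambda_k}\|Lu^k\|^2 .$$
Independence gives $\mathbb E\|Lu\|^2\le2\sigma\mathcal D_P(u)$, so $\mathbb ER^2\le4\sigma\kappa$. Hence $\Omega\cap\{R\le1/24\}$ has probability at least $1-C\sigma\kappa$. On this event, each of the first two terms in (13) is at most $\mathcal D_P(w)/8$ in absolute value. Since $\mathcal D_X=\mathcal D_P+\mathcal D_Z$, the stated inequality holds there with
$$W_2=\sup_{\|w\|_\infty\le1}\Big[-\mathcal D_Z(\bar w)-\tfrac14\mathcal D_P(w)\Big].$$

We bound $\mathbb EW_2$ as one bounds an offset Rademacher complexity [13]. Let $\epsilon_e$ be independent random signs. Symmetrization gives
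$$\mathbb EW_2\le\mathbb E\sup_{\|w\|_\infty\le1}\Big[2\sum_e\epsilon_eX_e\bar w(e)^2-\tfrac14\mathcal D_P(w)\Big].$$
We use the contraction inequality in the following form [15]. For any function $\Phi$ and $K_e$-Lipschitz functions $\varphi_e$,
$$\mathbb E\sup_w\Big[\Phi(w)+\sum_e\epsilon_e\varphi_e(t_e(w))\Big]\le\mathbb E\sup_w\Big[\Phi(w)+\sum_e\epsilon_eK_et_e(w)\Big].$$
Since $|\bar w(e)|\le2$, we may condition on $X$ and replace $\bar w(e)^2$ by $4\bar w(e)$. We then drop the constraint on $w$ and maximize over each coordinate in the basis $(u^k)$. This gives
$$\mathbb EW_2\le64\sum_k\frac{\lambda_k^2}{1+\lambda_k}\,\mathbb E\Big(\sum_e\epsilon_eX_eu^k(e)\Big)^2\le64\sigma\sum_k\lambda_k^2\le128\sigma\kappa.\qquad∎$$

### 4.4 Proof of Theorems 2 and 4

We may assume $\sigma(\kappa+\log n)\le\varepsilon_0$, since otherwise both theorems are trivial for large $C$.

We have $X/9\le B$ and $B_e\le9\sigma$. If $\|w\|_\infty\le1$, then $n^{-4}\|w\|^2\le\sigma$. So on the events of Lemmas 12 and 13,
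$$|\langle T_B\mathbf 1-\mathbf 1,w\rangle|\le\sqrt{W_1\big(18\mathcal D_B(w)+2W_2+\sigma\big)}\le\tfrac14\mathcal D_B(w)+\mathcal E,$$
where $\mathcal E=18W_1+W_2+\sigma$. Note that $\mathbb E\mathcal E\le C\sigma\kappa$, and that these events fail with probability at most $C\sigma\kappa$.

For Theorem 4, Markov's inequality gives $\mathcal E\le\delta^2$ with probability at least $1-C\sigma\kappa/\delta^2$. Take $w$ from Lemma 8, and put $(\widehat{\mathbf x},\widehat{\mathbf y})=(\mathbf x,\mathbf y)\,z\exp(w)$. The total error in the sums is at most $\delta$. By (10) and Lemma 11, $\|z-\mathbf 1\|_\infty\le C(\sigma\kappa+\sqrt{\sigma\log n})$. We may assume $\sigma\kappa\le\delta$, so Theorem 4 follows.

For Theorem 2, the scaled version of $B$ is $\widetilde P$. Lemma 8 gives
$$\|\widetilde P-B\|_{\mathbf r,\mathbf c}\le5\mathcal E+36\sigma.\tag{14}$$
It remains to compare $B$ with $P$. Since $T_B=D(z)(T_Z+T_P)D(z)$,
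$$\|B-P\|_{\mathbf r,\mathbf c}\le9\|T_Z\|+4\|D(z-\mathbf 1)T_P\|.$$
Put $\eta=T_Z(1/h)$. By (10) and Lemmas 10(i) and 11, on $\Omega$ we have
$$|z-\mathbf 1|\le9|\eta|+C\sigma(\kappa+\log n).$$
Jensen's inequality gives
$$\|\eta\,T_Pu\|^2\le\langle\eta^2,T_P(u^2)\rangle\le\|T_P(\eta^2)\|_\infty\|u\|^2 .$$

Fix a line $v$. The sum $(T_P(\eta^2))_v=\sum_{v'}(P_{vv'}/m_v)\eta_{v'}^2$ runs only over rows or only over columns, so its terms are independent. Its mean is at most $4\sigma$, and its weights are at most $\sigma$.

By (7), with overwhelming probability nothing changes if each $\eta_{v'}^2$ is truncated at $C\sigma\log n$. Bernstein's inequality for the truncated sums then gives
$$\|T_P(\eta^2)\|_\infty\le8\sigma+C\sigma^2\log^2n$$
with overwhelming probability. Hence, with overwhelming probability,
$$\|B-P\|_{\mathbf r,\mathbf c}\le C(\sqrt\sigma+\sigma\log n+\sigma\kappa).\tag{15}$$

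The bounds (14) and (15) hold outside an event of probability at most $C\sigma\kappa$. On that event the error is at most $2$. Taking expectations proves (2). ∎

### 4.5 Proof of Theorem 5

It suffices to give one example for $\sqrt\sigma$ and one for $\min\{1,\sigma\kappa\}$. In each, we start from a nonnegative random matrix $X^0$ with independent entries and finitely many realizations. We let $\mathbf r,\mathbf c$ be the line sums of $\mathbb EX^0$, and put
$$\widetilde A=(1-\varepsilon)X^0+\varepsilon\,\mathbf r\mathbf c^T/s .$$
Then $P=A$. The sums will lie in $[1,2]$, so $1/(2N)\le r_ic_j/s\le4/N\le\sigma$. Thus (1) holds provided $X^0_{ij}\le\sigma$ and $\mathbb EX^0_{ij}\le\kappa/(2N)$.

As $\varepsilon\to0$, the objective in Theorem 1 equals $\log(1/\varepsilon)$ times the mass of $Q$ on the zeros of $X^0$, plus a uniformly bounded term. So the mass of $\widetilde P$ on those zeros tends to the smallest value that the prescribed sums allow. We take $\varepsilon$ sufficiently small.

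**The term $\sqrt\sigma$.** Let $X^0=\sigma G$, where $G$ has independent Bernoulli entries of mean $1/(N\sigma)$. All entries of $P$ then equal $1/N$.

Match the first $\lceil N/2\rceil$ rows of $G$ greedily. Each finds an unused column with probability at least $1-\exp(-1/2)>1/3$. Every matching extends to a permutation matrix. So the quantity $S=\sum_e(\widetilde P-P)_eG_e$ satisfies
$$\liminf_{\varepsilon\to0}\mathbb ES\ge\frac N6-\frac1\sigma\ge\frac N6-\frac N{100}.$$
On the other hand, $S\le N$ and $S\le\sqrt N\|G\|_F\|\widetilde P-P\|_2$. By Markov's inequality, $\|G\|_F^2\le100N/\sigma$ with probability at least $0.99$. Hence
$$\mathbb ES\le\frac N{100}+\frac{10N}{\sqrt\sigma}\,\mathbb E\|\widetilde P-P\|_2,$$
which gives $\mathbb E\|\widetilde P-P\|_2\ge\sqrt\sigma/100$.

**The term $\sigma\kappa$.** By the first example we may assume $\sigma\le1/4$. Let $k=\lfloor\min\{\kappa/10,1/(2\sigma)\}\rfloor\ge2$. Split $[N]$ into groups $I_0,\dots,I_{k+1}$, each of size at least $N/(4k)$. Define $X^0$ as follows, with all other entries zero.

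- Each diagonal block $I_l\times I_l$ has constant entries $1/|I_l|$.
- For $1\le l\le k$, the block $I_l\times I_0$ has constant entries of total mass $1/N$.
- For $1\le l\le k$, each entry of $I_l\times I_{k+1}$ equals $\sigma$ with probability $1/(2|I_l||I_{k+1}|)$, and is zero otherwise.
- One entry $e_0\in I_0\times I_{k+1}$ equals $1/N$.

The sums lie in $[1,2]$. The required bounds on $X^0$ hold because $4k/N\le\kappa/(2N)\le\sigma$.

The *surplus* of a group is its total prescribed row sum minus its total prescribed column sum. It equals $\sigma/2+1/N$ for $I_1,\dots,I_k$, and $(1-k)/N$ for $I_0$.

The prescribed sums can be attained using only the deterministic positive entries. Place mass $\sigma/2+1/N$ on each $I_l\times I_0$, and mass $1/N+k\sigma/2$ on $e_0$. This matches every surplus and uses less than unit mass in each line, so it can be completed by rank-one diagonal blocks. Consequently, the mass of $\widetilde P$ on the zeros of $X^0$ tends to zero.

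Each random block vanishes entirely with probability at least $1/2$. When it does, the whole surplus of $I_l$ must go to $I_0$ in the limit. Mass can leave $I_0$ only through $e_0$. Therefore
$$\liminf_{\varepsilon\to0}\mathbb E(\widetilde P-P)_{e_0}\ge\frac{k\sigma}4-\frac kN>\frac{k\sigma}5 .$$
Since $\|F\|_{\mathbf r,\mathbf c}\ge|F_{e_0}|/2$ and $k\sigma\ge C^{-1}\min\{1,\sigma\kappa\}$, the theorem follows. ∎

### 4.6 Proof of Theorem 6

We first allow zeros. A square matrix with the zero pattern of a doubly-stochastic matrix has a doubly-stochastic scaling [18], and the scaled matrix is continuous on this class [16]. So at the end we may replace $A$ by $(1-\varepsilon)A+\varepsilon\mathbf 1\mathbf 1^T/N$ with $\varepsilon$ small.

**The matrix.** We use parallel chains of dense blocks, following [8, Section 4]. Let $L=\lceil K\log N\rceil$ for a large universal constant $K\ge40$, and let
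$$k=\big\lfloor\min\{N/(8dL),\,d/120\}\big\rfloor\ge1 .$$
Consider a directed graph with two hubs. The first hub is joined to the second by $k$ internally disjoint paths of $L$ arcs each. One *return arc* leads from the second hub to the first.

Give each node a diagonal block of size $d+1$, and identify the node with one index $v$ of its block. This uses at most $N/2$ indices. The remaining indices form a separate constant doubly-stochastic block.

For each arc $vv'$ put $A_{vv'}=A_{v'v}=1/d$. Row $v$ and column $v$ then have the same mass $t_v\le1/2$ outside their block. Fill the block with the rank-one matrix that makes $A$ doubly stochastic. All entries are at most $1/d$, and
$$A_{vv}=\pi(t_v),\qquad\text{where}\quad\pi(t)=\frac{(1-t)^2}{d+1-t}.$$

**The noise.** For each arc $vv'$ of a path, multiply the backward entry $A_{v'v}$ by an independent $\zeta$, uniform on $\{1/2,3/2\}$. All other multipliers equal $1$.

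Put $\theta=\frac12\log(1/\zeta)$. Its mean is $\frac14\log(4/3)>0.07$. By Hoeffding's inequality, with probability at least $1-1/N$ the sum of $\theta$ along every path lies in $[L/20,L]$. We work on this event.

**Currents.** For an arc $vv'$ define
$$J=\widetilde P_{vv'}-\widetilde P_{v'v},\qquad\tau=\tfrac12\log\frac{\widetilde P_{vv'}}{\widetilde P_{v'v}},\qquad g=\big(\widetilde P_{vv'}\widetilde P_{v'v}\big)^{1/2},$$
so that $J=2g\sinh\tau$.

The blocks are square, so row $v$ and column $v$ of $\widetilde P$ have the same mass $\widetilde t_v$ outside their block. Thus $J$ is conserved at every node. It takes a single value $J_l$ along path $l$, and its value on the return arc is $J_0=\sum_{l\ge1}J_l$.

The scaling factors cancel when $\tau$ is summed around a cycle. Writing $\tau_0$ for its value on the return arc, every path satisfies
$$\tau_0+\sum_{\rm path}\tau=\sum_{\rm path}\theta\in[L/20,L].\tag{16}$$

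The diagonal blocks of $\widetilde P$ have rank one, so $\widetilde x_v\widetilde y_v=\pi(\widetilde t_v)/\pi(t_v)$. This ratio is at most $4$, and it is at least $1/4$ if $\widetilde t_v\le1/2$. Since
$$g^2=\zeta\,\widetilde x_v\widetilde y_v\,\widetilde x_{v'}\widetilde y_{v'}/d^2,$$
we always have $g\le5/d$.

If $\tau_0\le0$, then (16) makes every $J_l$ positive while $J_0\le0$, which is impossible. So $\tau_0>0$ and $J_0>0$. By (16), each path then has an arc with $\tau\le1$, so $J_l\le12/d$. As $J_0>0$, this gives $\sum_{l\ge1}|J_l|\le24k/d$.

Both entries of an arc are at most $g+|J|$. Hence $\widetilde t_v\le58k/d\le1/2$ at every node, and so $g\ge1/(6d)$ on every arc.

**Conclusion.** If $\tau_0\ge L/40$, then $\tau_0\ge\log N$ and $J_0\ge(N-1)/(6d)$. Otherwise, (16) shows that each path has an arc with $\tau\ge1/40$, so $J_l\ge1/(120d)$ for all $l\ge1$. In both cases $J_0\ge k/(120d)$.

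Finally, $P=A$ is symmetric, so $J_0$ is the difference of two entries of $\widetilde P-P$. Therefore
$$\|\widetilde P-P\|_2\ge\frac{k}{240d}\ge C^{-1}\min\Big\{1,\frac{N}{d^2\log N}\Big\}.\qquad∎$$
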